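# Branch, Accept and Peel: Regression under Self-Selection Bias in Polynomial Time without Observing the Selected Index

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression with self-selection, the learner sees a Gaussian covariate and the largest of $k$ noisy linear responses, but not which response was largest. Under the standard separation condition, polynomially many samples suffice, yet the known algorithms take time exponential in $k$. We give an algorithm whose running time is polynomial in $k$, the dimension $d$ and the inverse accuracy $1/\varepsilon$. It branches between a real outcome and one simulated by the current model, and accepts with probability exponential in the outcome. The signed accepted covariates have nearly the moments of a Gaussian mixture centered at multiples of the regressors still missing. The result allows unknown intercepts and unknown independent noise laws, and also covers max-affine regression. For Gaussian noise and for max-affine regression, $d\cdot\mathrm{poly}(k)/\varepsilon^2$ samples suffice. We also show that the degree of the polynomial must grow with the norm bound.

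## 1 Introduction

Data are often recorded only after someone has chosen the best of several options. A worker's wage is observed only in the occupation that pays that worker most (Roy, 1951). The quantity traded in a market reveals only the smaller of supply and demand (Fair and Jaffee, 1972). Often the record does not even say which option was selected.

Cherapanamjeri, Daskalakis, Ilyas and Zampetakis (2023) began the algorithmic study of this unknown-index problem. The learner observes $x\sim N(0,I_d)$ and $z=\max_{j\le k}(\langle w_j,x\rangle+\eta_j)$, and must recover $w_1,\dots,w_k$. For bounded and separated regressors, the best guarantees known to us are listed below.

| Work | Noise | Running time |
|---|---|---|
| Cherapanamjeri et al. (2023) | $N(0,I_k)$ | $\mathrm{poly}(d)\exp(\mathrm{poly}(k))$, for error $1/\mathrm{poly}(k)$ |
| Gaitonde and Mossel (2024) | centered, sub-Gaussian | $\mathrm{poly}(d,k,1/\varepsilon)+(\log k/\varepsilon)^{O(k)}$ |
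| Kalavasis, Mehrotra and Zhou (2025) | $N(0,I_k)$ | $\mathrm{poly}(d,k,1/\varepsilon)+k^{O(k)}$ |
| This paper | sub-Gaussian, independent or common | $\mathrm{poly}(d,k,1/\varepsilon)$ |

Gaitonde and Mossel need only polynomially many samples, and Kalavasis et al. converge quickly from a warm start. The exponential terms come from searching a $k$-dimensional subspace. These works leave the following question open.

> *Can all $k$ regressors be recovered in time polynomial in $k$ when the selected index is never observed?*

Our starting point comes from language model distillation. Hu, Zhang and Simchi-Levi (2026) learn about individual token choices from a reward given only to a complete answer. At a common prefix, they branch between the teacher and the current student, and accept the branch with probability exponential in its reward. The accepted data follow a Gibbs law whose parameters are easy to estimate. Self-selection has the same form of feedback: one scalar outcome reports on a choice whose parameters we want.

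**Our contribution.** We answer the question affirmatively with the algorithm Branch, Accept and Peel (BAP). It has three parts.

1. Exponential acceptance turns the maximum into an approximate sum. The accepted covariates then resemble a mixture of $k$ spherical Gaussians.
2. The mixture weights can be so unequal that the approximation error of one component hides another. A student branch cancels the components already learned, together with their errors.
3. One remaining component is extracted from moments of order $O(\log k)$. We compute these with the iterated projection method of Liu and Li (2022), in a simple form that we prove in full.

**Paper structure.** Section 2 states the model and Section 3 describes BAP. Section 4 gives the guarantees, and Section 5 gives a lower bound on their exponent. Section 6 lists what remains open. Appendix A reviews related work, and Appendices B–E contain the proofs.

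**Notation.** We write $[k]=\{1,\dots,k\}$ and $\bar x=(1,x)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors, and $\|\cdot\|_{\rm op}$ is the operator norm. For a random variable, $\|V\|_{L^q}=(\mathbb E|V|^q)^{1/q}$. We abbreviate $X_{i:j}=X_i\otimes\cdots\otimes X_j$. For a three-mode tensor $K$, contracting the last mode with $g$ gives the matrix $K(g)$, and contracting the first two with $o$ gives the vector $K(o,o,\cdot)$. The constant $C_0$ and those hidden in $O(\cdot)$ are absolute.

## 2 Model setup

Fix $k\ge2$, $B\ge1$ and $\Delta\in(0,1]$. The learner receives independent copies of $(x,z)$, where
$$
x\sim N(0,I_d),\qquad y_j=\langle w_j,x\rangle+\eta_j,\qquad z=\max_{j\in[k]}y_j,
$$
and the noise vector $\eta$ is independent of $x$.

**Assumption 1 (Separation).** For all $i\ne j$, we have $\|w_j\|\le B$ and $\langle w_i,w_j\rangle\le\|w_j\|^2-\Delta$.

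Thus each option wins far enough along its own direction. Up to a reparametrization of $\Delta$, the three earlier works assume the stronger version with $|\langle w_i,w_j\rangle|$ on the left.

**Assumption 2 (Noise).** For all $j$ and all real $s$, we have $\mathbb Ee^{s\eta_j}\le\exp(B|s|+B^2s^2/2)$. Writing $b_j=\mathbb E\eta_j$, one of the following holds.

- **(I)** The coordinates $\eta_1,\dots,\eta_k$ are independent.
- **(C)** There is a single random variable $\xi$ with $\eta_j=b_j+\xi$ for all $j$.

Case (I) contains the original model $\eta\sim N(0,I_k)$. Case (C) is max-affine regression. The learner knows $k$, $B$, $\Delta$ and which case holds, but not the noise laws. The bound on the moment generating function gives $|b_j|\le B$ and $\|\eta_j\|_{L^4}=O(B)$.

Put $\theta_j=(b_j,w_j)$. A list $\hat\theta_1,\dots,\hat\theta_k$ is *$\varepsilon$-accurate* if, after reordering, $\|\hat\theta_j-\theta_j\|\le\varepsilon$ for every $j$.

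We count operations on real numbers, and charge $O(D^3)$ for a symmetric eigendecomposition of order $D$. We assume $d\ge k$, which can be arranged by appending independent Gaussian coordinates to $x$.

## 3 Algorithm

BAP maintains a *student*: a list of pairs $(u_i,\hat\theta_i)$, one for each option found so far. The unit vector $u_i$ points in a direction where that option wins. Each round adds one pair.

The subroutine $\mathrm{Select}(u)$ draws $(x,z)$ and an independent $g_0\sim N(0,1)$ until $\langle u,x\rangle+g_0\ge2L$, and returns $(x,z)$. Let $M_u$ be the second moment matrix of the returned $\bar x$. It is an explicit function of $u$ and $L$.

**Algorithm 1: Branch and accept**

1. Draw a fresh sample $(x,z)$.
2. For each student entry $i$, draw $(x',z')\leftarrow\mathrm{Select}(u_i)$ and set $\rho_i=z'-\langle\hat\theta_i,\bar x'\rangle$. In case (C), use the residual of the first entry for every $i$.
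3. Set $\hat z=\max_i(\langle\hat\theta_i,\bar x\rangle+\rho_i)$, or $\hat z=-\infty$ if the student is empty.
4. Draw $Y\sim\mathrm{Bernoulli}(1/2)$. Set $Z=z$ if $Y=1$, and $Z=\hat z$ otherwise.
5. Draw $I\sim\mathrm{Bernoulli}(\min\{1,e^{t(Z-\tau)}\})$ and set $\omega=2e^{t\tau}I(2Y-1)$.
6. Draw independent $g_1,\dots,g_n\sim N(0,I_d)$, with average $g_{\rm av}$. For $i\in[n]$, set
$$X_i=\Bigl(1,\ \frac{x+\sqrt n\,(g_i-g_{\rm av})}{t}\Bigr).$$
7. Return $(\omega,X_1,\dots,X_n)$.

Below, $\mathrm{Avg}$ is the mean over $N$ fresh calls to Algorithm 1, symmetrized in the first two modes. The columns of $\mathrm{Top}(A)$ are orthonormal eigenvectors for the $k$ largest eigenvalues of $A$.

**Algorithm 2: Branch, Accept and Peel (BAP)**

Start with an empty student. Repeat the following steps $k$ times, then return the $k$ vectors $\hat\theta$.

1. Set $\hat A_1=\mathrm{Avg}[\omega X_1X_2^\top]$ and $U_1=\mathrm{Top}(\hat A_1)$.
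2. For $\ell=2,\dots,m$, put $F_\ell=U_{\ell-1}\otimes U_1$ and set
$$\hat A_\ell=\mathrm{Avg}\bigl[\omega\,(F_\ell^\top X_{1:\ell})(F_\ell^\top X_{\ell+1:2\ell})^\top\bigr],\qquad V_\ell=\mathrm{Top}(\hat A_\ell),\qquad U_\ell=F_\ell V_\ell .$$
3. Set $\hat K=\mathrm{Avg}[\omega\,(U_m^\top X_{1:m})\otimes(U_m^\top X_{m+1:2m})\otimes X_n]$.
4. Draw $g\sim N(0,I_{d+1})$. Let $o$ be a unit eigenvector of $\hat K(g)$ whose eigenvalue has the largest absolute value.
5. Write $\hat K(o,o,\cdot)=(q_0,q')\in\mathbb R\times\mathbb R^d$. Set $v=q'/q_0$ and $u=v/\|v\|$. If this is undefined, take any unit vector $u$.
6. Let $\hat\theta$ be the mean of $zM_u^{-1}\bar x$ over $N'$ calls to $\mathrm{Select}(u)$. Add $(u,\hat\theta)$ to the student.

To see why acceptance helps, consider the first round. For large $t$, the weight $e^{tz}$ is close to $\sum_je^{ty_j}$. Multiplying the Gaussian density by $e^{ty_j}$ shifts its mean to $tw_j$. The accepted covariates therefore resemble a mixture of the laws $N(tw_j,I_d)$, with weights proportional to $c_j=\mathbb Ee^{ty_j}$.

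These weights grow like $e^{t^2\|w_j\|^2/2}$. The overlap between two long regressors can thus outweigh the whole component of a short one, and increasing $t$ does not help. Lines 2–4 of Algorithm 1 address this. The student reproduces the outcome of the known options, overlaps included, and enters with a negative sign. It takes its noise from residuals of real samples, so the noise laws need not be known.

Line 6 of Algorithm 1 splits one Gaussian vector into $n$ independent ones with the same mean. Their tensor product is a rank-one estimate of a high-order moment. Algorithm 2 compresses this moment one mode at a time. The matrices $U_\ell$ and $F_\ell$ are never formed for $\ell\ge2$, because
$$
U_\ell^\top X_{1:\ell}=V_\ell^\top\bigl(U_{\ell-1}^\top X_{1:\ell-1}\otimes U_1^\top X_\ell\bigr),
$$
and $V_\ell$ has size $k^2\times k$.

The parameters are chosen in the following order:
$$
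\begin{gathered}
R^2=B^2+2,\qquad p=\frac1{100k},\qquad \beta=\frac{\sqrt\Delta\,p^3}{R^3k^3},\qquad \nu=\frac{\Delta\beta^2p}{240kR^4},\\
m=\Bigl\lceil \frac{R^4}{\Delta}\log\frac k\nu\Bigr\rceil,\qquad n=2m+1,\qquad \gamma=\frac{\nu^2}{25k^2mR^{4m}},\\
\kappa=\frac{\Delta^2}{96B^2},\qquad t^2=\frac1\kappa\log\frac{4k^2R^n}{\gamma},\qquad \tau=8B^2t,\qquad \zeta=\frac{\gamma e^{-t(\tau+B)}}{4t}.
\end{gathered}\tag{1}
$$
These choices give $t^2\ge n$ and $t\Delta\ge4B$. Next define, as functions of $L$,
$$
\chi=k\exp\Bigl(-\Bigl(\frac{L\Delta}{64B^2}\Bigr)^2\Bigr),\qquad \varepsilon_0=18BL\sqrt\chi .
$$
Let $L$ be the least integer with $L\ge48B^2/\Delta$ and $4kL\varepsilon_0\le\min\{\zeta,\varepsilon\}$. The batch sizes are
$$
N=\Bigl\lceil\frac{C_0(d+1)k^4(m+1)e^{2t(\tau+B)}}{p\gamma^2}\Bigr\rceil,\qquad
N'=\Bigl\lceil\frac{C_0dk^2B^2L^8}{p\varepsilon_0^2}\Bigr\rceil .
$$

## 4 Theoretical guarantee

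**Theorem 1.** Under Assumptions 1 and 2, there is an exponent $C=(2B/\Delta)^{O(1)}$ with the following property. For all $\varepsilon,\delta\in(0,1)$, repeating BAP $O(\log(2/\delta))$ times yields an $\varepsilon$-accurate list with probability at least $1-\delta$. This uses at most
$$
d\,(k/\varepsilon)^C\log(2/\delta)\ \text{ samples}\qquad\text{and}\qquad d^3(k/\varepsilon)^C\log^2(2/\delta)\ \text{ operations}.
$$

For fixed $B$ and $\Delta$, the running time is polynomial in $d$, $k$ and $1/\varepsilon$. The regressors may be linearly dependent and may have different lengths.

**The parametric rate.** In Theorem 1, the exponent of $1/\varepsilon$ depends on $B$ and $\Delta$, because higher accuracy requires a higher selection threshold $L$. In the two standard models, the finished student can remove the remaining selection bias at a fixed threshold.

**Corollary 2.** Suppose in addition that case (C) holds, or that $\eta-b\sim N(0,\sigma^2I_k)$ with $\sigma$ known. Then, for some $C=(2B/\Delta)^{O(1)}$, an $\varepsilon$-accurate list can be found with probability at least $1-\delta$ using
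$$
\frac{d\,k^C}{\varepsilon^2}\log(2/\delta)\ \text{ samples}\qquad\text{and}\qquad \frac{d^3k^C}{\varepsilon^2}\log^2(2/\delta)\ \text{ operations}.
$$

The sample size then depends on $d$ and $\varepsilon$ as it does in ordinary linear regression.

## 5 A Lower Bound on the Exponent

The exponent of $k$ cannot be an absolute constant, even with unlimited computation. A short regressor that competes with many long ones is selected only rarely.

**Proposition 3.** Fix $B\ge1$, and let $\Delta=1$, $d=k$ and $\eta\sim N(0,I_k)$. For all sufficiently large $k$, any estimator that is $\tfrac12$-accurate with probability at least $2/3$ on every instance satisfying Assumption 1 needs at least $k^{(B^2+1)/4}/9$ samples.

At $\Delta=1$, the best exponent of $k$ therefore grows polynomially with $B$, for both samples and time. We do not determine the degree of this growth.

## 6 Discussion

Separated self-selection models can be learned in polynomial time from the outcomes alone. Exponential acceptance exposes the hidden index as a mixture component, and the student branch lets us remove the components one at a time.

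The result has three limitations.

- Gaitonde and Mossel (2024) allow arbitrary dependence among the noise coordinates. We treat only independent noise and common noise, where residuals suffice to simulate the joint law. Polynomial time under arbitrary dependence remains open.
- The proof uses Gaussian covariates, both to shift the mean and to split a sample.
- The exponent that follows from (1) is large, and we make no claim of practical efficiency.

## References

- A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
- Y. Cherapanamjeri, C. Daskalakis, A. Ilyas and M. Zampetakis. What makes a good fisherman? Linear regression under self-selection bias. *STOC*, 2023.
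- I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv preprint, 2024.
- R. Fair and D. Jaffee. Methods of estimation for markets in disequilibrium. *Econometrica*, 1972.
- J. Gaitonde and E. Mossel. Sample-efficient linear regression with self-selection bias. arXiv preprint, 2024.
- A. Ghosh, A. Pananjady, A. Guntuboyina and K. Ramchandran. Max-affine regression: parameter estimation for Gaussian designs. *IEEE Transactions on Information Theory*, 2022.
- H. Hu, Y. Zhang and D. Simchi-Levi. Iterative calibration and learning: mitigating teacher bias in LLM distillation without target-domain reward feedback. arXiv preprint, 2026.
- A. Kalavasis, A. Mehrotra and F. Zhou. Can SGD select good fishermen? Local convergence under self-selection biases and beyond. arXiv preprint, 2025.
- K.-C. Li. Sliced inverse regression for dimension reduction. *JASA*, 1991.
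- A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.
- A. D. Roy. Some thoughts on the distribution of earnings. *Oxford Economic Papers*, 1951.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Related Work

**Self-selection and max-affine regression.** Cherapanamjeri et al. (2023) and Gaitonde and Mossel (2024) first estimate the span of the regressors. They then test candidates from a net by conditioning on covariates that lie far along the candidate direction. Our subroutine Select uses this conditioning idea, but only after a direction has been found. Kalavasis et al. (2025) give a locally convergent gradient method, whose warm start still costs $k^{O(k)}$. For max-affine regression, Ghosh et al. (2022) analyze alternating minimization under a different geometric condition. They initialize it by a random search whose cost is exponential in $k$.

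**Implicit moment methods.** Liu and Li (2022) introduced iterated projections to handle moments of logarithmic order in polynomial time. Diakonikolas and Kane (2024) developed this into a general method for positive combinations of tensor powers. Lemma C.5 is an instance of that idea. Splitting a Gaussian sample is a standard device; see Brennan et al. (2018). So is diagonalizing a random contraction of a tensor; see Anandkumar et al. (2014). The moments of a maximum do not have the positive low-rank form that these methods need. Our contribution is to produce that form, with an error small relative to the heaviest component not yet found.

**Acceptance by outcome.** Exponential tilting is classical, and inverse regression also studies covariates given the response (Li, 1991). The design of Algorithm 1 comes from Hu et al. (2026): two branches share a context, the current student supplies one of them, and acceptance is exponential in the outcome. They use the accepted branch index as a logistic label. We use it as a sign on the accepted covariate.

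## Appendix B. Mathematical Tools

**Lemma B.1.** Let $(e,X,X')$ be a random triple with $|e|\le1$ and $X,X'\in\mathbb R^D$. Suppose that every unit projection of $X$ and of $X'$ has sub-Gaussian norm at most $3$. For $a\in(0,1]$, the mean of $N$ independent copies of $eXX'^\top$ is within $a$ of its expectation in operator norm, except with probability $2\cdot81^De^{-c_0Na^2}$. Here $c_0>0$ is absolute.

*Proof.* For unit vectors $u,u'$, the product $e\langle u,X\rangle\langle u',X'\rangle$ has sub-exponential norm $O(1)$. Apply Bernstein's inequality with deviation $a/2$, and take a union bound over two $\tfrac14$-nets of size $9^D$ (Vershynin, 2018, Sections 2.8 and 4.4). ∎

**Lemma B.2.** Let $A$ and $\hat A$ be symmetric, with $\|\hat A-A\|_{\rm op}\le e$.

(a) If $A\succeq0$ has rank at most $k$ and $V=\mathrm{Top}(\hat A)$, then $\operatorname{tr}(V^\top AV)\ge\operatorname{tr}A-2ke$.

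(b) Suppose $A$ has a simple eigenvalue $\mu$, and all its other eigenvalues have absolute value at most $|\mu|-\Gamma$, where $\Gamma>0$ and $\Gamma\ge4e$. Let $\hat o$ be a unit eigenvector of $\hat A$ whose eigenvalue $\hat\mu$ has the largest absolute value. Then the angle between $\hat o$ and the eigenvector for $\mu$ has sine at most $2e/\Gamma$.

*Proof.* (a) Let $V_0$ have $k$ orthonormal columns whose span contains the range of $A$. Then
$$\operatorname{tr}(V^\top AV)\ge\operatorname{tr}(V^\top\hat AV)-ke\ge\operatorname{tr}(V_0^\top\hat AV_0)-ke\ge\operatorname{tr}A-2ke .$$

(b) Since $|\hat\mu|\ge|\mu|-e$, the other eigenvalues of $A$ are at distance at least $\Gamma-e$ from $\hat\mu$. Also $\|(A-\hat\mu I)\hat o\|\le e$. Hence the sine is at most $e/(\Gamma-e)$. ∎

**Lemma B.3.** Under Assumption 2, for $i\ne j$ and $s,t\ge0$,
$$
\mathbb E\bigl[e^{t\eta_j}e^{s(\eta_i-\eta_j)}\bigr]\le e^{2Bs+B^2s^2}\,\mathbb Ee^{t\eta_j}.
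$$

*Proof.* In case (C), $\eta_i-\eta_j\le2B$. In case (I), the left side equals $\mathbb Ee^{s\eta_i}\,\mathbb E[e^{t\eta_j}e^{-s\eta_j}]$. An increasing and a decreasing function of $\eta_j$ have nonpositive covariance. So this is at most $\mathbb Ee^{s\eta_i}\,\mathbb Ee^{-s\eta_j}\,\mathbb Ee^{t\eta_j}$. ∎

## Appendix C. Proofs in Section 4

We state six lemmas and deduce the main results from them. The lemmas are proved in Appendix D.

Call a unit vector $u$ *good for $j$* if $\langle w_j-w_i,u\rangle\ge\Delta/(4B)$ for all $i\ne j$. Assumption 1 gives
$$
\|v-w_j\|\le\frac{\Delta}{4B}\quad\Longrightarrow\quad v/\|v\|\ \text{ is good for } j, \tag{2}
$$
because then $\langle w_j-w_i,v\rangle\ge\Delta/2$ and $\|v\|\le2B$. A student is *correct for $S\subseteq[k]$* if its entries can be indexed by $S$ so that each $u_i$ is good for $i$ and $\|\hat\theta_i-\theta_i\|\le\varepsilon_0$.

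The first lemma shows that selection along a good direction leaves nearly a linear model.

**Lemma C.1 (Selected samples).** Let $L\ge48B^2/\Delta$. For any unit vector $u$, a call to $\mathrm{Select}(u)$ uses at most $e^{2L^2}$ samples in expectation. If $u$ is good for $j$, the returned sample has the following properties.

(a) For every vector $\theta$ and random variable $r$,
$$\|\langle\theta,\bar x\rangle\|_{L^4}\le2L\|\theta\|,\qquad \|\mathbb E[rM_u^{-1}\bar x]\|\le3L\|r\|_{L^2},\qquad \mathbb E\|rM_u^{-1}\bar x\|^2=O(dL^6)\,\|r\|_{L^4}^2 .$$

(b) Suppose $\max_i\|\theta_i'-\theta_i\|\le\Delta/(16B)$, and put $y_i'=\langle\theta_i',\bar x\rangle+\eta_i-b_i$. Then $\Pr(\max_{i\ne j}y_i'\ge y_j')\le\chi$.

(c) $\|z-y_j\|_{L^2}\le3B\sqrt\chi$.

Selected samples thus supply both a parameter estimate and approximate noise samples.

**Lemma C.2 (Regression and simulation).**

(a) If $u$ is good for $j$, line 6 of Algorithm 2 gives $\|\hat\theta-\theta_j\|\le\varepsilon_0$ with probability at least $1-p$.

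(b) Suppose the student is correct for a nonempty set $S$. Then there is a copy $(\eta_i')_{i\in S}$ of $(\eta_i)_{i\in S}$, independent of $x$ and $g_1,\dots,g_n$ in Algorithm 1, such that
$$\Bigl\|\hat z-\max_{i\in S}(\langle w_i,x\rangle+\eta_i')\Bigr\|_{L^2}\le\zeta .$$

For the remaining lemmas, fix a student that is correct for some $S\ne[k]$. Define
$$
a_j=(1,w_j),\qquad c_j=\mathbb Ee^{ty_j},\qquad c_*=\max_{j\notin S}c_j,\qquad T_\ell=\sum_{j\notin S}c_j\,a_j^{\otimes\ell}.
$$
Jensen's inequality gives $c_j\ge e^{-tB}$.

The next lemma is the main step. Its error is measured against $c_*$, however large the weights of the known options are.

**Lemma C.3 (Accepted moments).** For every $\ell\le n$, we have $\|\mathbb E[\omega X_{1:\ell}]-T_\ell\|\le\gamma c_*/2$.

View $T_{2\ell}$ as a square matrix, and $T_n$ as a tensor with three modes of orders $m$, $m$ and $1$. Put
$$A_1=T_2,\qquad A_\ell=F_\ell^\top T_{2\ell}F_\ell\quad(\ell\ge2),\qquad K=(U_m\otimes U_m\otimes I_{d+1})^\top T_n .$$
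These compressed moments have few entries, so they can be estimated from few samples.

**Lemma C.4 (Estimation).** With probability at least $1-p$, we have $\|\hat A_\ell-A_\ell\|_{\rm op}\le\gamma c_*$ for all $\ell\le m$, and $\|\hat K-K\|\le\gamma c_*$.

Since the weights $c_j$ are positive, the compression loses little.

**Lemma C.5 (Compression).** On the event of Lemma C.4, the tensor $\hat T=(U_m\otimes U_m\otimes I_{d+1})\hat K$ satisfies $\|\hat T-T_n\|\le\nu c_*$.

The vectors $a_j^{\otimes m}$ are nearly orthogonal, so a random contraction isolates one of them.

**Lemma C.6 (Isolation).** Suppose $\|\hat T-T_n\|\le\nu c_*$. With probability at least $1-4p$ over $g$, there is $j\notin S$ with $\|v-w_j\|\le\Delta/(4B)$.

**Proof of Theorem 1.** *Correctness.* The empty student is correct for $\varnothing$. Suppose a round starts with a student that is correct for $S\ne[k]$. By Lemmas C.4–C.6, (2) and Lemma C.2(a), with probability at least $1-6p$ it ends with a student that is correct for $S\cup\{j\}$, for some $j\notin S$. Since $\varepsilon_0\le\varepsilon$, the final list is $\varepsilon$-accurate with probability at least $1-6kp=0.94$.

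*Cost.* By (1), each of $m$, $\log(1/\gamma)$, $t^2$, $t\tau$ and $\log(1/\zeta)$ is at most $(2B/\Delta)^{O(1)}\log k$. The definition of $L$ gives
$$
L^2=O\Bigl(\frac{B^4}{\Delta^2}\log\frac{kB}{\Delta\zeta\varepsilon}\Bigr)\le(2B/\Delta)^{O(1)}\log(k/\varepsilon).
$$
The expected number of samples is at most
$$
k\bigl[(m+1)N(1+ke^{2L^2})+N'e^{2L^2}\bigr]\le d\,(k/\varepsilon)^C .
$$
With the recursion for $U_\ell^\top X_{1:\ell}$, each sample costs $d^2\,\mathrm{poly}(k,m)$ operations. Each eigendecomposition has order at most $\max\{d+1,k^2\}$. Stop the run once it exceeds $50$ times the expected sample bound. By Markov's inequality, it still succeeds with probability at least $0.92$.

*Confidence.* Make $O(\log(2/\delta))$ independent runs with accuracy $\varepsilon/3$. Measure the distance between two lists by the largest error under the best matching. This is a metric on unordered lists, and it is computable in polynomial time. With probability at least $1-\delta$, more than half of the runs succeed. In that case some list lies within $2\varepsilon/3$ of more than half of the lists, and every such list is $\varepsilon$-accurate. Enlarging $C$ absorbs the constant factors. ∎

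**Proof of Corollary 2.** Apply Theorem 1 with accuracy $D_0=\Delta/(16B)$ and failure probability $0.05$. By (2), the normalized slope estimates $u_j$ are good. Now reset $L$ to the least integer with $L\ge48B^2/\Delta$ and $12kL^2(2\chi)^{1/4}\le1/4$. Then $L^2\le(2B/\Delta)^{O(1)}\log k$.

Given estimates $\theta_i'$, define the simulated outcome $\tilde z=\max_i(\langle\theta_i',\bar x\rangle+\tilde\eta_i)$. Here $\tilde\eta=0$ in case (C), and $\tilde\eta\sim N(0,\sigma^2I_k)$ is fresh in the Gaussian case. One update adds to each $\theta_j'$ the mean of $(z-\tilde z)M_{u_j}^{-1}\bar x$ over fresh calls to $\mathrm{Select}(u_j)$.

Suppose $D=\max_i\|\theta_i'-\theta_i\|\le D_0$, and take $y_i'$ as in Lemma C.1(b). Given $x$, the variables $\tilde z$ and $\max_iy_i'$ have the same mean. The expected new value of $\theta_j'$ is therefore
$$
\theta_j+\mathbb E[rM_{u_j}^{-1}\bar x],\qquad r=z-\max_iy_i'-\langle\theta_j-\theta_j',\bar x\rangle .
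$$
The variable $r$ vanishes when $j$ attains both maxima, which fails with probability at most $2\chi$. Also $|r|\le2\max_i|\langle\theta_i-\theta_i',\bar x\rangle|$. Hölder's inequality and Lemma C.1(a) give $\|r\|_{L^2}\le(2\chi)^{1/4}\,4kLD$, and hence $\|\mathbb E[rM_{u_j}^{-1}\bar x]\|\le D/4$. Each summand has second moment $O(dk^2B^2L^8)$.

Perform $\ell_*=\lceil\log_2(1/\varepsilon)\rceil$ updates. In update $\ell$, use
$$
O\bigl(dk^2B^2L^8\,4^\ell\,2^{\ell_*-\ell}/(pD_0^2)\bigr)
$$
calls for each $j$. By Chebyshev's inequality, each sampling error is at most $2^{-\ell-1}D_0$, except with probability $p2^{\ell-\ell_*}$. By induction, $D\le2^{-\ell}D_0$ after update $\ell$. The failure probabilities sum to at most $2kp=0.02$.

The batch sizes form a geometric series, so the expected number of samples is at most $dk^C/\varepsilon^2$. Truncate and repeat as in the proof of Theorem 1. ∎

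## Appendix D. Proofs of the Supporting Lemmas

**Proof of Lemma C.1.** Put $h=(\langle u,x\rangle+g_0)/2$ and $G=x-hu$. Before selection, $h\sim N(0,1/2)$, $G\sim N(0,I_d-uu^\top/2)$ and $\eta$ are independent. Selection conditions only on $h\ge L$. This event has probability at least
$$(2\pi)^{-1/2}e^{-(\sqrt2L+1)^2/2}\ge e^{-2L^2}.$$
After selection, the density of $h-L$ at $a\ge0$ is proportional to $e^{-a^2-2La}$. So $h-L$ is stochastically dominated by $|N(0,1/2)|$, and $\|h\|_{L^4}\le L+1$.

(a) Let $\theta=(b,w)$ be a unit vector. Then $\|\langle\theta,\bar x\rangle\|_{L^4}\le1+(L+1)+3^{1/4}\le2L$.

Put $\mu=b+\langle w,u\rangle\,\mathbb Eh$. Then $\theta^\top M_u\theta\ge\mu^2+\|w\|^2/2$, while
$$
1=b^2+\|w\|^2\le2\mu^2+\bigl(2(L+1)^2+1\bigr)\|w\|^2\le9L^2\,\theta^\top M_u\theta .
$$
Thus $\|M_u^{-1}\|_{\rm op}\le9L^2$. Since $\mathbb E\langle\theta,M_u^{-1}\bar x\rangle^2=\theta^\top M_u^{-1}\theta$, the Cauchy–Schwarz inequality gives the second bound. The third follows from Cauchy–Schwarz and $(\mathbb E\|\bar x\|^4)^{1/2}=O(dL^2)$.

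(b) Write $\theta_i'=(b_i',w_i')$. For $i\ne j$,
$$
\langle w_j'-w_i',u\rangle\ge\frac\Delta{8B},\qquad \|w_i'-w_j'\|^2\le6B^2,\qquad (b_i'-b_i)-(b_j'-b_j)\le B .
$$
Lemma B.3 with $t=0$ gives, for $s\ge0$,
$$
\mathbb Ee^{s(y_i'-y_j')}\le\exp\Bigl(-\frac{sL\Delta}{8B}+3Bs+4B^2s^2\Bigr)\le\exp\Bigl(-\frac{sL\Delta}{16B}+4B^2s^2\Bigr).
$$
At $s=L\Delta/(128B^3)$, the right side equals $\chi/k$. Markov's inequality and a union bound prove (b).

(c) Take $\theta'=\theta$ and the same $s$, which is at least $1/(3B)$. Since $\max\{a,0\}^2\le e^{sa}/s^2$ for all real $a$,
$$
\mathbb E(z-y_j)^2\le\sum_{i\ne j}\mathbb E\max\{y_i-y_j,0\}^2\le\chi/s^2\le9B^2\chi . \qquad∎
$$

**Proof of Lemma C.2.** (a) The noise is independent of the selected $x$, so $\mathbb E[y_jM_u^{-1}\bar x]=\theta_j$. By Lemma C.1, the bias of $\hat\theta$ is at most $3L\cdot3B\sqrt\chi=\varepsilon_0/2$. Also $\|z\|_{L^4}\le\sum_i\|y_i\|_{L^4}=O(kBL)$, so each summand has second moment $O(dk^2B^2L^8)$. By Chebyshev's inequality, the sampling error is at most $\varepsilon_0/2$ with probability at least $1-p$.

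(b) In case (I), let $\eta_i'$ be coordinate $i$ of the noise in the sample that produced $\rho_i$. These variables are independent and have the correct laws. In case (C), let $\eta'$ be the noise vector of the one sample whose residual is used. In both cases, Lemma C.1 gives
$$
\|\rho_i-(\eta_i'-b_i)\|_{L^2}\le3B\sqrt\chi+2L\varepsilon_0\le3L\varepsilon_0 .
$$
For the unselected $x$ in line 1, $\|\langle\hat\theta_i-\theta_i,\bar x\rangle\|_{L^2}\le\varepsilon_0$. Two maxima differ by at most the sum of the absolute differences of their terms. The total error is thus at most $4kL\varepsilon_0\le\zeta$. ∎

**Proof of Lemma C.3.** Let $f(a)=e^{t\min\{a,\tau\}}$, with $f(-\infty)=0$. Averaging over $Y$ and $I$ gives
$$
\mathbb E[\omega X_{1:\ell}]=\mathbb E\bigl[(f(z)-f(\hat z))X_{1:\ell}\bigr].
$$
Fix a tensor $Q$ of order $\ell$ with $\|Q\|=1$, and put $W=\langle Q,X_{1:\ell}\rangle$.

*Splitting.* If $x\sim N(\mu,I_d)$, the vectors $x+\sqrt n(g_i-g_{\rm av})$ are jointly Gaussian with mean $\mu$, covariance $nI_d$ and zero cross-covariances. They are therefore independent. Under the original law, $\mu=0$ and $\mathbb EX_iX_i^\top\preceq I_{d+1}$, because $n\le t^2$. Hence
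$$
\mathbb EW^2\le1 . \tag{3}
$$
Let $\Pr_j$ be the law with density $e^{ty_j}/c_j$, and let $\mathbb E_j$ be its expectation. Under it, $x\sim N(tw_j,I_d)$ remains independent of $\eta$ and of the $g_i$. The $X_i$ are then independent, with mean $a_j$ and $\mathbb E_jX_iX_i^\top\preceq R^2I_{d+1}$. Hence
$$
\mathbb E_jW=\langle Q,a_j^{\otimes\ell}\rangle,\qquad \mathbb E_jW^2\le R^{2\ell}. \tag{4}
$$

*The student branch.* Let $z_S=\max_{i\in S}y_i$. The function $f$ is $te^{t\tau}$-Lipschitz. Lemma C.2(b) and (3) give
$$
\bigl|\mathbb E[f(\hat z)W]-\mathbb E[f(z_S)W]\bigr|\le te^{t\tau}\zeta=\gamma e^{-tB}/4\le\gamma c_*/4. \tag{5}
$$
If $S$ is empty, both expectations vanish.

*From a maximum to a sum.* Add the indices outside $S$ one at a time. Let $S_j$ be the set present just before $j$ is added. Since $f$ is nondecreasing,
$$
f(z)-f(z_S)=\sum_{j\notin S}\max\{f(y_j)-f(z_{S_j}),0\}=\sum_{j\notin S}e^{ty_j}(1-D_j), \tag{6}
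$$
where the second equality defines $D_j\in[0,1]$ term by term. When $y_j\le\tau$, we have $D_j=\min\{1,f(z_{S_j})e^{-ty_j}\}$. So in all cases
$$
D_j\le\mathbf 1\{y_j>\tau\}+\sum_{i\ne j}\min\{1,e^{t(y_i-y_j)}\}. \tag{7}
$$

*Overlaps.* For $i\ne j$ and $s\ge0$, Assumption 1, Lemma B.3 and $t\Delta\ge4B$ give
$$
\mathbb E_je^{s(y_i-y_j)}\le\exp(-st\Delta+2Bs+3B^2s^2)\le\exp(-st\Delta/2+3B^2s^2).
$$
At $s=t\Delta/(12B^2)$, the right side equals $e^{-2\kappa t^2}$. Since $s\le2t$, we have $\min\{1,e^{ta}\}^2\le e^{sa}$ for every real $a$. Each term of the sum in (7) therefore has second moment at most $e^{-2\kappa t^2}$ under $\Pr_j$.

The indicator in (7) obeys the same bound, because
$$
\Pr\nolimits_j(y_j>\tau)\le\frac{e^{-t\tau}\,\mathbb Ee^{2ty_j}}{c_j}\le\exp(-8B^2t^2+4B^2t^2+3Bt)\le e^{-2\kappa t^2}.
$$
Minkowski's inequality now gives $(\mathbb E_jD_j^2)^{1/2}\le ke^{-\kappa t^2}$. By (4), (6) and the choice of $t$,
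$$
\bigl|\mathbb E[(f(z)-f(z_S))W]-\langle Q,T_\ell\rangle\bigr|\le\sum_{j\notin S}c_j\,|\mathbb E_j[D_jW]|\le k^2c_*R^ne^{-\kappa t^2}=\gamma c_*/4 .
$$
Add (5) and take the supremum over $Q$. ∎

**Proof of Lemma C.4.** Each of the $m+1$ averages uses a fresh batch, so we may condition on the earlier batches. The matrices $F_\ell$ and $U_m$ have orthonormal columns. By Lemma C.3, each average has bias at most $\gamma c_*/2$. Symmetrization does not increase the error. It remains to bound each sampling error by $\gamma e^{-tB}/2$, except with probability $p/(m+1)$.

For $\hat A_1$, apply Lemma B.1 with $e=\omega e^{-t\tau}/2$ and $a=\gamma e^{-t(\tau+B)}/4$. Every unit projection of $X_i$ is Gaussian, with mean in $[-1,1]$ and variance at most $1$. The choice of $N$ gives the required probability when $C_0$ is large enough.

Every other average has at most $k^4(d+1)$ entries. Each entry of a summand has the form $\omega\langle Q,X_{1:\ell}\rangle$ with $\|Q\|=1$. By (3), its second moment is at most $4e^{2t\tau}$. Chebyshev's inequality bounds the failure probability by
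$$
\frac{16k^4(d+1)e^{2t(\tau+B)}}{N\gamma^2}\le\frac p{m+1}. \qquad∎
$$

**Proof of Lemma C.5.** Define the mass lost after $\ell$ steps by
$$
\Lambda_\ell=\sum_{j\notin S}c_j\bigl(\|a_j\|^{2\ell}-\|U_\ell^\top a_j^{\otimes\ell}\|^2\bigr).
$$
Each $A_\ell$ is positive semidefinite with rank at most $k$. Lemma B.2(a) gives $\Lambda_1\le2k\gamma c_*$. For $\ell\ge2$,
$$
\operatorname{tr}A_\ell=\sum_{j\notin S}c_j\,\|U_{\ell-1}^\top a_j^{\otimes(\ell-1)}\|^2\,\|U_1^\top a_j\|^2\ \ge\ \sum_{j\notin S}c_j\|a_j\|^{2\ell}-R^2\Lambda_{\ell-1}-R^{2\ell-2}\Lambda_1 .
$$
Applying Lemma B.2(a) again yields
$$\Lambda_\ell\le R^2\Lambda_{\ell-1}+R^{2\ell-2}\Lambda_1+2k\gamma c_* .$$
By induction, $\Lambda_\ell\le4\ell k\gamma c_*R^{2\ell-2}$.

Let $P=U_mU_m^\top$. For any vector $\alpha$, we have $\|P\alpha\otimes P\alpha-\alpha\otimes\alpha\|\le2\|\alpha\|\,\|\alpha-P\alpha\|$. With the Cauchy–Schwarz inequality, this gives
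$$
\begin{aligned}
\|\hat T-T_n\|&\le\gamma c_*+2R^{m+1}\sum_{j\notin S}c_j\|a_j^{\otimes m}-Pa_j^{\otimes m}\|\\
&\le\gamma c_*+2R^{m+1}\sqrt{kc_*\Lambda_m}\ \le\ 5k\sqrt{m\gamma}\,R^{2m}c_*=\nu c_* . \qquad∎
\end{aligned}
$$

**Proof of Lemma C.6.** All indices in this proof lie outside $S$.

*Near-orthogonality.* Adding Assumption 1 for $(i,j)$ and for $(j,i)$ gives $\|w_i-w_j\|^2\ge2\Delta$. Hence
$$
\|a_i\|^2\|a_j\|^2-\langle a_i,a_j\rangle^2\ge\|w_i-w_j\|^2\ge2\Delta .
$$
The angle between $a_i$ and $a_j$ therefore has squared sine at least $2\Delta/R^4$. The unit vectors $\alpha_j=a_j^{\otimes m}/\|a_j\|^m$ satisfy
$$|\langle\alpha_i,\alpha_j\rangle|\le e^{-m\Delta/R^4}\le\nu/k .$$

Their Gram matrix $H$ thus has $\|H-I\|\le\nu<1$. Multiply the matrix with columns $\alpha_j$ on the right by $H^{-1/2}$. This gives orthonormal columns $o_j$ with $\|o_j-\alpha_j\|\le\|H^{1/2}-I\|\le\nu$.

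Put $\lambda_j=c_j\|a_j\|^{2m}$ and $\lambda_*=\max_j\lambda_j\ge c_*$. The tensor $T^\circ=\sum_j\lambda_j\,o_j\otimes o_j\otimes a_j$ satisfies
$$
\|\hat T-T^\circ\|\le\nu'\lambda_*,\qquad \nu'=3kR\nu=\frac{\Delta\beta^2p}{80R^3}.
$$

*A spectral gap.* The matrix $T^\circ(g)$ has eigenvalue $\mu_j=\lambda_j\langle a_j,g\rangle$ on $o_j$, and vanishes on the orthogonal complement of these vectors. For $i\ne j$, the angle bound gives
$$\|\lambda_ia_i\pm\lambda_ja_j\|\ge\max\{\lambda_i,\lambda_j\}\sqrt\Delta/R^2 .$$
Each of the following events has probability at least $1-p$.

1. $\max_j|\mu_j|\ge p\lambda_*$.
2. $|\mu_i\pm\mu_j|\ge\max\{\lambda_i,\lambda_j\}\sqrt\Delta\,p/(R^2k^2)$ for all $i\ne j$ and both signs.
3. $|\langle a_j,g\rangle|\le R\sqrt{k/p}$ for all $j$.
4. $\|\hat T(g)-T^\circ(g)\|\le\nu'\lambda_*/\sqrt p$.

The first two use $\Pr(|N(0,1)|\le a)\le a$, with a union bound for the second. The last two use Markov's inequality for second moments.

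Assume all four hold, and let $j$ maximize $|\mu_j|$. Events 1 and 3 give
$$\lambda_j\ge\frac{\lambda_*p^{3/2}}{R\sqrt k}\ge\beta\lambda_* .$$
Together with events 1 and 2, the first inequality shows that every other eigenvalue of $T^\circ(g)$ has absolute value at most $|\mu_j|-\beta\lambda_*$.

*Reading off the regressor.* Since $\hat T(g)=U_m\hat K(g)U_m^\top$, the vector $\hat o=U_mo$ is an eigenvector of $\hat T(g)$ whose eigenvalue has the largest absolute value. Also $\nu'/\sqrt p\le\beta/4$. By Lemma B.2(b), the angle $\varphi$ between $\hat o$ and $o_j$ satisfies $\sin\varphi\le2\nu'/(\beta\sqrt p)$.

The vector $q=\hat K(o,o,\cdot)=\hat T(\hat o,\hat o,\cdot)$ therefore satisfies
$$
\|q-\lambda_ja_j\|\le\nu'\lambda_*+2R\lambda_*\sin^2\varphi\le\frac{5R\nu'\lambda_*}{\beta\sqrt p}.
$$
Dividing by $\lambda_j\ge\beta\lambda_*$ gives $\|q/\lambda_j-(1,w_j)\|\le e'$, where $e'=\Delta/(16B^2)$. Finally,
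$$
\|v-w_j\|\le\frac{(1+B)e'}{1-e'}\le4Be'=\frac\Delta{4B}. \qquad∎
$$

## Appendix E. Proofs in Section 5

**Proof of Proposition 3.** Let $e_1,\dots,e_k$ be the standard basis. Consider the two instances with $w_j=Be_j$ for $j<k$ and $w_k=\pm e_k$. Both satisfy Assumptions 1 and 2. The vector $e_k$ is at distance more than $1$ from every regressor of the second instance. Hence no list is $\tfrac12$-accurate for both.

Couple the instances by using the same $x$ and $\eta$. Their outcomes differ only if one of $y_k^\pm=\pm x_k+\eta_k$ exceeds $\max_{j<k}y_j$.

Put $a=\sqrt{(B^2+1)\log k}$. Since $y_k^\pm\sim N(0,2)$, each exceeds $a$ with probability at most $k^{-(B^2+1)/4}$. The variables $y_1,\dots,y_{k-1}$ are independent $N(0,B^2+1)$. For large $k$, each exceeds $a$ with probability at least $k^{-2/3}$. The outcomes therefore differ with probability at most
$$
2k^{-(B^2+1)/4}+\exp\bigl(-(k-1)k^{-2/3}\bigr)\le3k^{-(B^2+1)/4}
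$$
once $k$ is large enough.

An estimator that succeeds with probability $2/3$ on both instances requires total variation distance at least $1/3$ between the two sample laws. With $N$ samples, this distance is at most $3Nk^{-(B^2+1)/4}$. Hence $N\ge k^{(B^2+1)/4}/9$. ∎
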